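# Safe Thresholding of Multiplicative Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative updates are the usual solver for sparse non-negative regression with a $\beta$-divergence, but they reach zeros only in the limit. Cutting off small coordinates is regarded as an unsafe substitute for Gap Safe screening. We ask how small a coordinate of the solution's support can actually become. For every $\beta\in[1,2]$, we show that $k$ updates of the smoothed problem with $n$ variables leave it at least a fraction $\exp(-C\sqrt{k\log n})$ of its initial value. The constant $C$ is explicit and depends neither on the matrix nor on the regularization parameter. Thresholding at this level is therefore a safe screening rule that needs no dual point, and the order $\sqrt{k\log n}$ is optimal. For the unsmoothed Kullback–Leibler divergence, we find the sharp constant. Finally, the threshold removes a coordinate of margin $\delta$ in $O(\delta^{-2}\log n)$ iterations, whereas Gap Safe screening with sphere refinement can need $\delta^{-4+\eta}$ iterations of the same solver, for any $\eta>0$.

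## 1. Introduction

Safe screening discards variables that are certified to vanish at the optimum of a sparse problem. Dantas et al. (2021) extended the Gap Safe rule to $\beta$-divergences and combined it with multiplicative updates (MU). In their Section 5.4.2, they contrast screening with the practice of cutting off small MU iterates, which may delete a variable that belongs to the solution.

This raises a question: *is there a safe level at which to cut?* The optimal value of a coordinate can be arbitrarily small, and MU can drive it far below that value before it recovers. We show that a safe level nevertheless exists, and that it can be fixed without looking at the matrix.

**A short survey of related work.** Safe rules originate with El Ghaoui et al. (2012). Gap Safe rules (Ndiaye et al., 2017) enclose the dual solution in a ball computed from a duality gap. Dantas et al. (2021, 2023) use local strong concavity to build and refine this ball. Ndiaye et al. (2020) deduce identification times from convergence rates, and Sun and Bach (2020) obtain such times for conditional gradient methods.

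The closest result to ours comes from $D$-optimal design. Harman and Pronzato (2007) discard a point by comparing its current gradient entry with the largest one, and prove that their bound is the best of this form. Section 4.1 extends their two-moment argument from one gradient to a product of arbitrarily many updates. Thresholded updates have also been analyzed under generative assumptions (Awasthi and Risteski, 2015).

Entropy potentials for MU go back to Csiszár and Tusnády (1984) for $\beta=1$ and to Eggermont (1990) for $\beta=2$. For $\beta=1$, they yield $O(1/k)$ rates (Zhao, 2022; Modrzyk et al., 2026). We also borrow from the multiplicative weights method the idea that bounded weights control a time average of the gradients (Arora et al., 2012).

**Problem and assumptions.** We consider

$$
x^\star\in\operatorname*{argmin}_{x\in\mathbb R^n_+}\ P(x):=\sum_{i=1}^m f_i\big([Ax]_i+\epsilon\big)+\lambda\|x\|_1, \tag{1}
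$$

where $f_i=d_\beta(y_i\mid\cdot)$ is the $\beta$-divergence, so that $f_i'(z)=z^{\beta-1}-y_iz^{\beta-2}$. We assume that:

- $\beta\in[1,2]$, $\lambda>0$ and $\epsilon\ge0$;
- $A\in\mathbb R_+^{m\times n}$ and $y\in\mathbb R^m_+\setminus\{0\}$;
- if $\epsilon=0$, the rows of $A$ with $y_i>0$ are non-zero.

**Contributions and outline.** After the definitions of Section 2, Section 3 gives the safe threshold (Theorem 2) and its identification time. Section 4 gives an exact inequality for the Kullback–Leibler (KL) case (Theorem 5). Section 5 shows that the threshold has the optimal order (Theorem 7) and can be almost quadratically faster than Gap Safe screening (Theorem 8). Proofs are in the appendices.

## 2. Multiplicative Updates and Screening

### 2.1 Notation

Let $\gamma=\beta-1$, $z=z(x)=Ax+\epsilon\mathbf 1$ and $I=\{i:y_i>0\}$. Let $y_{\min}$ be the smallest entry of $y$, $y_+$ its smallest positive entry, and $Y=\|y\|_\beta^\beta$. We set $0^0=1$ and $[a]^+=\max(a,0)$.

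The MU map (see Févotte and Idier, 2011), with the penalty in the denominator, is $T(x)_j=x_jr_j(x)$, where

$$
r_j=\frac{U_j}{V_j},\qquad U_j(x)=\sum_{i\in I}a_{ij}y_iz_i^{\gamma-1},\qquad V_j(x)=\lambda+\sum_i a_{ij}z_i^{\gamma}.
$$

We have $\nabla P=V-U$, and each $r_j$ is non-increasing in every coordinate of $x$.

### 2.2 Optimality Conditions

A star denotes evaluation at a solution $x^\star$. By strict convexity, $z^\star$ is unique (on $I$, if $\beta=1$). It is positive on $I$ if $\beta<2$. Optimality means that $r_j^\star\le1$, with equality when $x_j^\star>0$.

We call $\delta_j=-\log r_j^\star$ the *margin* of coordinate $j$. The set $S=\{j:\delta_j=0\}$ contains the support of every solution. In terms of the dual solution $\theta_i^\star=-f_i'(z_i^\star)/\lambda$, it equals $\{j:a_j^\top\theta^\star=1\}$, the set that Gap Safe rules eventually retain.

### 2.3 Runs and Safe Thresholds

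A *run* is a sequence with $x^0>0$ and $x^{t+1}=T(\hat x^t)$, where $\hat x^t$ is obtained from $x^t$ by zeroing some coordinates outside $S$. *Plain MU* is the case $\hat x^t=x^t$. Coordinates in $S$ stay positive, so all updates are defined. The *growth factors* and the *standard start* are

$$
X_j^k=\frac{x_j^k}{x_j^0},\qquad x_j^0=\frac{Y}{n\,w_j}\quad\text{with}\quad w_j=\lambda+\|y\|_\beta^{\gamma}\|a_j\|_\beta .
$$

For columns of equal $\ell_\beta$-norm, the standard start is a constant vector.

Given $(y,\epsilon,\beta,\lambda,n)$, a number $\tau$ is a *safe threshold at iteration $k$* if, for every matrix $A$, plain MU from the standard start satisfies

$$
X_j^k<\tau\ \Longrightarrow\ x_j^\star=0\ \text{ for every solution }x^\star .
$$

We write $e^{-\Delta_k}$ for the largest safe threshold.

## 3. Screening from the Size of the Iterates

### 3.1 A Safe Threshold

Define the computable quantity

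$$
H(x)=\sum_i\big(z_i^\beta-y_iz_i^\gamma\big)+\beta\lambda\|x\|_1 .
$$

With $u_i=\log(z_i/z_i^\star)$ and $\chi(u)=e^u-e^{\gamma u}-(1-\gamma)u$, define the error

$$
E(x)=\underbrace{\sum_i(z_i-z_i^\star)(z_i^\gamma-z_i^{\star\gamma})}_{E_1}+\underbrace{\sum_{i\in I}y_iz_i^{\star\gamma}\chi(u_i)}_{E_2}+\langle x,\nabla P(x^\star)\rangle,
$$

where $E_2=0$ if $\beta=2$. Since $\chi'(u)$ has the sign of $u$ and $\nabla P(x^\star)\ge0$, all three terms are non-negative.

**Lemma 1.** *Let $c_j=x_j^\star V_j^\star$. Then $\sum_jc_j\le Y$, and every run satisfies*

$$
\sum_{t<k}E(x^t)\le\sum_{j\in S}c_j\log X_j^k+H(x^0)-H(x^k). \tag{2}
$$

*From the standard start, $X_j^k\le n$ for all $j$, and $H(x^0)-H(x^k)\le3B^\beta$, where $B=\|y\|_\beta+\epsilon m^{1/\beta}$.*

Thus the errors have a bounded sum. In one step, the logarithm of a coordinate in $S$ can drop by at most a multiple of $\sqrt E$. The multiple is $\sqrt K$, where

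$$
K=K_1+K_2,\qquad K_1=\frac{\beta-1}{\max(y_{\min},\epsilon)^\beta},\qquad K_2=\frac{2(2-\beta)}{\beta\,y_+\,\epsilon^{\beta-1}},
$$

and a fraction with zero numerator is zero. The constant $K$ is finite when $\epsilon>0$, when $\beta=1$, and when $\beta=2$ with $y>0$.

**Theorem 2 (Safe threshold).** *Assume $K<\infty$. For every run, every $k\ge1$ and every $j\in S$,*

$$
x_j^k\ \ge\ x_j^0\exp\big(-\sqrt{KR_k\,k}\big),\qquad R_k=Y\big[\log\max_lX_l^k\big]^++H(x^0)-H(x^k).
$$

*From the standard start, $R_k\le R:=Y\log n+3B^\beta$. Hence*

$$
\tau_k=\exp\big(-\sqrt{KRk}\big)
$$

*is a safe threshold, independent of $A$ and $\lambda$.*

Both results are proved in Appendix A. The bound with $R_k$ also applies between any two iterates, by taking the earlier one as $x^0$ and dropping its zero coordinates.

### 3.2 Dynamic Thresholding

> **Algorithm 1: MU with safe thresholding**
>
> 1. Set $x$ to the standard start $x^0$, and $\mathcal A=\{1,\dots,n\}$.
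> 2. For $k=1,2,\dots$:
>    - $x_{\mathcal A}\leftarrow T(x)_{\mathcal A}$;
>    - $\mathcal A\leftarrow\{j\in\mathcal A:x_j\ge\tau_kx_j^0\}$;
>    - set $x_j\leftarrow0$ for $j\notin\mathcal A$.

By Theorem 2 and induction, Algorithm 1 generates a run. Its test costs one comparison per coordinate. In floating-point arithmetic, one should store $\log x_j$.

**Proposition 3.** *If $K<\infty$, then $\mathcal A=S$ after finitely many iterations. Moreover, let $0<\delta\le\min(\delta_j,1)$.*

1. *If $\beta=1$, coordinate $j$ has been removed once $k>12R/(y_+\delta^2)$.*
2. *If $\epsilon>0$, it has been removed once $k>C(1+\log n)/\delta^2$, where $C$ depends only on $(y,\epsilon,\beta)$.*

Lemma 1 also extends the rate of Zhao (2022) from $\beta=1$ to the whole convex range.

**Corollary 4.** *For all $\beta\in[1,2]$ and $\epsilon\ge0$, plain MU from the standard start satisfies $P(x^k)-P(x^\star)\le R/(k+1)$.*

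The proofs are in Appendix B.

## 4. Particular Cases

In this section $\epsilon=0$, $|I|\ge2$ and $N=Y/y_+^\beta$.

### 4.1 Kullback–Leibler Divergence

For $\beta=1$, every solution and every iterate after the first update satisfy $\sum_jw_jx_j=Y$. We call $w_jx_j^\star/Y$ the *mass* of coordinate $j$. Set

$$
g_j=(X_j^k)^{1/k},\qquad G=\max_jg_j,\qquad \varphi(g)=\frac{(1-g)^2}{Ng-1}.
$$

**Theorem 5.** *Let $\beta=1$ and $k\ge1$.*

*(a) Consider a run with $\sum_jw_jx_j^0\le Y$, and let $0<g<1$. If the set $\{j:g_j\le g\}$ meets $S$, then $g>1/N$, and the total mass $\mu$ of this set satisfies*

$$
\mu\,(G-g)+\varphi(g)\le G-1. \tag{3}
$$

*(b) Conversely, let $g\in(1/N,1)$, $\mu\in(0,1/N]$ and $G$ satisfy (3) with equality. There are three-column problems with a unique solution, and plain MU sequences as in (a), in which coordinate $1$ has mass $\mu$ and $(g_1,\max_jg_j)$ is arbitrarily close to $(g,G)$.*

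Inequality (3) bounds the mass that any threshold can destroy. Screening corresponds to the case where it excludes even $\mu=0$.

**Corollary 6.** *In the setting of Theorem 5(a), let $h(G)\in(1/N,1]$ solve $\varphi(h)=G-1$. Every $j\in S$ satisfies*

$$
X_j^k\ \ge\ h(G)^k\ \ge\ \exp\Big(-\sqrt{(N-1)\,k\,\log\max_lX_l^k}\Big).
$$

*In particular, $\Delta_k\le\sqrt{(N-1)\,k\log n}$.*

Both results are proved in Appendix C. The function $h$ is that of Harman and Pronzato (2007), with $N$ in place of the dimension. For $k=1$, the first inequality is the KL counterpart of their test.

When $y=\mathbf 1$, MU is the EM algorithm for $n$ mixture weights and $m$ observations. Corollary 6 then says that, from uniform weights, every component used by a maximum likelihood estimate keeps a weight of at least $n^{-1}\exp(-\sqrt{(m-1)k\log n})$.

### 4.2 Quadratic and Intermediate Cases

For $\beta=2$ and $y>0$, Theorem 2 gives $\Delta_k^2\le N(3+\log n)\,k$.

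For $1<\beta<2$, smoothing cannot be dispensed with. If $\epsilon=0$, then $x^\star\ne0$ for every $A$. Yet $T(x)_j\le\|y\|_\beta(\|a_j\|_\beta x_j)^\gamma/\lambda$ by (8) below, so every $X_j^k$ tends to zero as $A\to0$. Hence no positive safe threshold exists.

On a given instance, however, the proof of Theorem 2 allows $\epsilon$ in $K$ to be replaced by any lower bound on $\min_iz_i^\star$. For $\beta=1.5$, the set $\mathcal S_0$ of Dantas et al. (2021) bounds $\theta^\star$ from above and so supplies one.

## 5. Worst-Case Instances

### 5.1 Optimality of the Threshold

For $n\ge3$, let

$$
\Lambda_n=\max_{\ell>0}\frac{\ell}{1+e^\ell/(n-2)} .
$$

Then $\Lambda_n>0$, and $\Lambda_n\sim\log n$ as $n\to\infty$.

**Theorem 7.** *Let $\beta\in[1,2]$ and $n\ge3$, and suppose that at least two entries of $y$ exceed $\epsilon$. There is $\kappa=\kappa(y,\epsilon,\beta)>0$ such that*

$$
\liminf_{k\to\infty}\Delta_k^2/k\ \ge\ \kappa\Lambda_n ,
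$$

*even among problems with a unique solution. If $\epsilon=0$, one can take $\kappa=N-1$.*

The proof is in Appendix D. Constant and polynomially decaying thresholds are therefore unsafe, already for $2\times3$ matrices. Table 1 collects the bounds. In the KL case, their ratio tends to one as $n\to\infty$.

| Case | Upper bound, all $k$ | Lower bound, $k\to\infty$ |
|---|---|---|
| $\beta=1$, $\epsilon=0$ | $(N-1)\log n$ | $(N-1)\Lambda_n$ |
| $\beta=2$, $\epsilon=0$, $y>0$ | $N(3+\log n)$ | $(N-1)\Lambda_n$ |
| $1\le\beta\le2$, $\epsilon>0$ | $K(Y\log n+3B^\beta)$ | $\kappa\Lambda_n$ |
| $1<\beta<2$, $\epsilon=0$ | none | $+\infty$ |

*Table 1: Bounds on $\Delta_k^2/k$.*

### 5.2 Comparison with Gap Safe Screening

For $\beta=1$, $\epsilon=0$ and $y>0$, the dual function is $D(\theta)=\sum_iy_i\log(1+\lambda\theta_i)$. After each update, the algorithms of Dantas et al. (2021) form

$$
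\theta=\frac s\lambda\Big(\frac yz-\mathbf 1\Big),\qquad \frac1s=\max\Big(1,\ \max_j\frac{a_j^\top(y/z-\mathbf 1)}\lambda\Big),
$$

and discard $j$ if

$$
a_j^\top\theta+\|a_j\|_2\sqrt{2\big(P(x)-D(\theta)\big)/\alpha}<1. \tag{4}
$$

Here $\alpha$ is a strong concavity constant of $D$ on the dual feasible set or on a safe ball. However far it is refined, $\alpha$ cannot exceed the smallest eigenvalue of $-\nabla^2D(\theta^\star)$. We allow any such $\alpha$.

**Theorem 8.** *Let $\beta=1$, $\epsilon=0$ and $\eta\in(0,1)$. There are $m$ and $n$, depending only on $\eta$, with the following property. For $y=\mathbf 1$ and all small $\delta$, some $m\times n$ matrix has a column of margin $\delta$ and, from the standard start:*

1. *MU with test (4) discards nothing during its first $\delta^{-(2-\eta)^2}$ iterations;*
2. *Algorithm 1 discards that column within $12m(3+\log n)\,\delta^{-2}+1$ iterations.*

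The construction, in Appendix E, uses the mechanism behind Theorem 7. A support coordinate that has fallen very low recovers slowly. Meanwhile it violates its dual constraint and inflates the gap, although it has almost no effect on the fit.

## 6. Conclusion

The size of an MU iterate can certify that a coordinate vanishes at the optimum. With smoothing, the largest safe threshold that ignores the matrix is $\exp(-\Theta(\sqrt{k\log n}))$ for large $k$, throughout $1\le\beta\le2$. In the unsmoothed KL case, the leading constant in the exponent is $\sqrt{N-1}$.

These are worst-case results, and we report no experiments. When the duality gap decreases quickly, Gap Safe screening can act much earlier than the fixed schedule $\tau_k$. The two tests can be combined, since a run permits any removal outside $S$. Theorem 8 concerns the rescaled residual and does not cover dual points built from several iterates.

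## Appendix A. Proofs of Section 3.1

In this appendix, $\|\cdot\|$ is the $\ell_\beta$-norm.

### A.1 Proof of Lemma 1

**Step 1: the decrease of $H$.** Let $x\ge0$ be positive on $S$, and write $r=r(x)$ and $z^+=z(T(x))$. If $z_i>0$, then $z_i^+/z_i$ is the average of $1$ and the $r_j$, with weights $\epsilon/z_i$ and $a_{ij}x_j/z_i$. Jensen's inequality gives

$$
(z_i^+)^\beta\le z_i^\gamma\Big(\epsilon+\sum_ja_{ij}x_jr_j^\beta\Big),\qquad
y_i(z_i^+)^\gamma\ge y_iz_i^{\gamma-1}\Big(\epsilon+\sum_ja_{ij}x_jr_j^\gamma\Big).
$$

Rows with $z_i=0$ contribute nothing. Sum over $i$, and use $U_jr_j^\gamma=V_jr_j^\beta$ and $\beta r-r^\beta\le\gamma$:

$$
H(T(x))\le\epsilon\sum_if_i'(z_i)+\lambda\sum_jx_j(\beta r_j-r_j^\beta)\le Q(x):=\epsilon\sum_if_i'(z_i)+\gamma\lambda\|x\|_1 .
$$

Direct expansion shows that $Q(x)=H(x)-\langle x,\nabla P(x)\rangle$. Moreover, $Q$ is non-decreasing in each coordinate. Hence, if $0\le\hat x\le x$ and $\hat x$ is positive on $S$,

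$$
\langle x,\nabla P(x)\rangle\le H(x)-H(T(\hat x)). \tag{5}
$$

**Step 2: the entropy term.** For $j\in S$, the numbers $\pi_{ij}=a_{ij}y_i(z_i^\star)^{\gamma-1}/V_j^\star$, $i\in I$, sum to one. Apply Jensen's inequality to $\log(U_j/U_j^\star)$, and $\log a\le a-1$ to $V_j/V_j^\star$:

$$
-\log r_j(x)\le(1-\gamma)\sum_{i\in I}\pi_{ij}u_i+\frac1{V_j^\star}\sum_ia_{ij}(z_i^\gamma-z_i^{\star\gamma}). \tag{6}
$$

Terms involving $u_i$ are absent when $\beta=2$. Put $\tilde u_i=(1-\gamma)u_i$. Multiplying (6) by $c_j$ and summing yields

$$
\sum_{j\in S}c_j\log r_j(x)\ge-\sum_i(z_i^\star-\epsilon)\big[z_i^\gamma-z_i^{\star\gamma}+y_i(z_i^\star)^{\gamma-1}\tilde u_i\big].
$$

We also have

$$
\langle x,\nabla P(x)-\nabla P(x^\star)\rangle=\sum_i(z_i-\epsilon)\big[z_i^\gamma-z_i^{\star\gamma}+y_i(z_i^\star)^{\gamma-1}(1-e^{-\tilde u_i})\big]
$$

and

$$
(z_i-\epsilon)(1-e^{-\tilde u_i})-(z_i^\star-\epsilon)\tilde u_i=z_i^\star\chi(u_i)+\epsilon(e^{-\tilde u_i}-1+\tilde u_i)\ge z_i^\star\chi(u_i).
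$$

Together these give $E(x)\le\sum_{j\in S}c_j\log r_j(x)+\langle x,\nabla P(x)\rangle$. By (5) and $r_j(x)\le r_j(\hat x)$,

$$
E(x)\le\sum_{j\in S}c_j\log r_j(\hat x)+H(x)-H(T(\hat x)). \tag{7}
$$

Summing along a run proves (2).

**Step 3: the constants.** Let $v=Ax^\star\le z^\star$. Since $c_j=x_j^\star V_j^\star=x_j^\star U_j^\star$, Hölder's inequality gives

$$
\|v\|^\beta\le\sum_jc_j\le\sum_iy_iv_i^\gamma\le\|y\|\,\|v\|^\gamma .
$$

Thus $\|Ax^\star\|\le\|y\|$ and $\sum_jc_j\le Y$.

Next, $z_i\ge a_{ij}x_j$ and Hölder's inequality give

$$
T(x)_j\le\frac{\|y\|\,(\|a_j\|x_j)^\gamma}{\lambda+\|a_j\|\,(\|a_j\|x_j)^\gamma}. \tag{8}
$$

If $x_j\le Y/w_j$, then $\|a_j\|x_j\le\|y\|$, and (8) gives $T(x)_j\le Y/w_j$. Hence $X_j^k\le n$ from the standard start.

Finally, let $b=n^{-1}\sum_j\lambda/w_j\in[0,1]$. Then $\lambda\|x^0\|_1=bY$ and $\|Ax^0\|\le(1-b)\|y\|$. By convexity in $b$,

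$$
H(x^0)\le\big((1-b)\|y\|+\epsilon m^{1/\beta}\big)^\beta+\beta bY\le2B^\beta .
$$

Since $z^\beta-y_iz^\gamma\ge-y_i^\beta$ for all $z\ge0$, we also have $H(x^k)\ge-Y\ge-B^\beta$. ∎

### A.2 Proof of Theorem 2

We bound the two terms of (6). For $u\ge0$, the power series of $\chi$ gives $\chi(u)\ge\beta(2-\beta)u^2/2$. Since $y_iz_i^{\star\gamma}\ge y_+\epsilon^\gamma$ on $I$, the first term is at most $\sqrt{K_2E_2}$.

The second term vanishes if $\beta=1$. Otherwise,

$$
z_i^\gamma-z_i^{\star\gamma}\le(z_i^\star)^{\beta/2-1}\sqrt{\gamma E_1}.
$$

This is immediate for $\beta=2$ or $z_i\le z_i^\star$. In the remaining case it follows from $e^u-1\ge(e^{\gamma u}-1)/\gamma$. By $z_i^\star\ge\epsilon$ and the weighted AM–GM inequality,

$$
\epsilon^{\beta/2}(z_i^\star)^{\beta/2-1}\le z_i^{\star\gamma},\qquad
y_i^{\beta/2}(z_i^\star)^{\beta/2-1}\le\tfrac\beta2\,y_i(z_i^\star)^{\gamma-1}+\big(1-\tfrac\beta2\big)z_i^{\star\gamma}.
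$$

Sum against $a_j$ and use $U_j^\star=V_j^\star$. This gives $\max(y_{\min},\epsilon)^{\beta/2}\sum_ia_{ij}(z_i^\star)^{\beta/2-1}\le V_j^\star$, so the second term is at most $\sqrt{K_1E_1}$.

Therefore $-\log r_j(x)\le\sqrt{KE(x)}$ for $j\in S$. By the Cauchy–Schwarz inequality and Lemma 1,

$$
-\log X_j^k\le-\sum_{t<k}\log r_j(x^t)\le\Big(Kk\sum_{t<k}E(x^t)\Big)^{1/2}\le\sqrt{KR_kk}.
$$

Lemma 1 also gives $R_k\le R$. ∎

## Appendix B. Proofs of Section 3.2

### B.1 Proof of Proposition 3

Suppose first that $\beta=1$ or $\epsilon>0$. Let $v(x)=\max_i[-u_i]^+$, with the maximum restricted to $I$ if $\beta=1$. Then $U_j\le e^{(1-\gamma)v}U_j^\star$ and $V_j\ge e^{-\gamma v}V_j^\star$. Consequently,

$$
\log X_j^k\le-\delta k+\sum_{t<k}v(\hat x^t). \tag{9}
$$

*Case $\beta=1$.* Here $H(\hat x^t)\le H(x^t)$. Applying (7) with $x=\hat x=\hat x^t$ gives $\sum_{t<k}E(\hat x^t)\le R$. Moreover, $E\ge y_+\chi(-v)$. The function $v\mapsto\chi(-v)$ is convex and increasing on $\mathbb R_+$, and is at least $v^2/3$ on $[0,1]$.

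If $k>12R/(y_+\delta^2)$, Jensen's inequality shows that the mean of the $v(\hat x^t)$ is below $\delta/2$. Since $K=2/y_+$, we get $\log X_j^k<-\delta k/2<\log\tau_k$.

*Case $\beta>1$, $\epsilon>0$.* From $z_i\ge\epsilon$ and $z_i^\star\le\|y\|_\beta+\epsilon$, we get $v\le\log(1+\|y\|_\beta/\epsilon)$. Hence

$$
E\ge\epsilon^\beta(1-e^{-v})(1-e^{-\gamma v})\ge c_0v^2
$$

with $c_0=c_0(y,\epsilon,\beta)>0$, and $\sum_{t<k}v(x^t)\le\sqrt{kR/c_0}$. Each coordinate $l$ is zeroed at most once, at a value below $x_l^0$, so

$$
\sum_t\big(v(\hat x^t)-v(x^t)\big)\le\frac1\epsilon\sum_l\|a_l\|_\beta x_l^0\le\frac{\|y\|_\beta}{\epsilon}.
$$

Substituting in (9) proves the second bound.

*Case $\beta=2$, $\epsilon=0$.* Here (2) gives $z(x^t)\to z^\star$, and $\hat x^t=x^t$ for large $t$. For $j\notin S$, the multiplier tends to $r_j^\star<1$, so $X_j^k$ eventually falls below $\tau_k$. ∎

### B.2 Proof of Corollary 4

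The difference $P(x)-P(x^\star)$ is $\langle x,\nabla P(x^\star)\rangle$ plus the Bregman divergences of the $f_i$ between $z_i$ and $z_i^\star$. For $\beta=1$, it equals $E(x)$.

For $\beta>1$, we have $f_i(z)=z^\beta/\beta-y_iz^\gamma/\gamma$ up to a constant. The first part contributes at most $E_1$. The second contributes nothing if $\beta=2$, and otherwise at most $E_2$, because $e^u-1-(e^{\gamma u}-1)/\gamma\le\chi(u)$. Thus $P-P(x^\star)\le E$.

The usual majorization argument shows that $P$ decreases. Indeed, the Jensen inequalities of Step 1 (with the logarithm if $\beta=1$) and $r-1\le(r^\beta-1)/\beta$ give

$$
P(T(x))-P(x)\le-\sum_jx_jV_j\,d_\beta(r_j\mid1)\le0.
$$

Hence $(k+1)\big(P(x^k)-P(x^\star)\big)\le\sum_{t\le k}E(x^t)\le R$. ∎

## Appendix C. Proofs of Section 4.1

### C.1 Proof of Theorem 5

(a) Let $\mathbb E$ denote averaging over $I$ with weights $p_i=y_i/Y$, and put $\zeta_i=\prod_{t<k}(z_i(x^t)/z_i^\star)^{1/k}$. We have

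$$
\mathbb E[z(x^t)/z^\star]=Y^{-1}\sum_jx_j^tU_j^\star\le Y^{-1}\sum_jw_jx_j^t\le1,
$$

so $\mathbb E\zeta\le1$ by AM–GM. For $j\in S$, Hölder's inequality gives

$$
g_j\ge\prod_{t<k}\Big(\sum_i\pi_{ij}\frac{z_i^\star}{z_i(x^t)}\Big)^{1/k}\ge\sum_i\frac{\pi_{ij}}{\zeta_i}. \tag{10}
$$

Here $c_j=w_jx_j^\star$ and $\sum_jc_j\pi_{ij}=y_i$. Averaging (10) with weights $c_j/Y$ yields

$$
\mathbb E[1/\zeta]\le\mu g+(1-\mu)G. \tag{11}
$$

Some $j\in S$ has $g_j\le g$, so by (10) some row has $\zeta_i=b\ge1/g$. Its weight is at least $1/N$. Separate a weight of exactly $1/N$ from this row. On the remaining weight, $\zeta$ has a positive mean of at most $(N-b)/(N-1)$. Hence $b<N$, so $g>1/N$, and Jensen's inequality gives

$$
\mathbb E[1/\zeta]\ge\frac1{Nb}+\frac{(N-1)^2}{N(N-b)}=1+\varphi(1/b)\ge1+\varphi(g).
$$

The last step holds because $\varphi$ decreases on $(1/N,1]$. Comparing with (11) proves (3).

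(b) Let $e$ be the unit vector of a row with $p_i=1/N$. Set $\zeta_i=1/g$ on this row and $\zeta_i=(N-1/g)/(N-1)$ elsewhere. Then $d=(p-\mu e)/(1-\mu)$ and $c=(p_i\zeta_i)_i$ are probability vectors. For small $\eta>0$, take

$$
A=\lambda\,[\,e,\ d,\ (1-\eta)c\,],\qquad (w_jx_j^0)_j=Y(\eta,\eta,1-2\eta).
$$

The point $x^\star=\frac{Y}{2\lambda}(\mu,1-\mu,0)$ has $z^\star=y/2$, $r_1^\star=r_2^\star=1$ and $r_3^\star<1$. It is the unique solution, since $e$ and $d$ are independent.

At $\eta=0$, the start is a fixed point of $T$, with multipliers

$$
g,\qquad\frac{1+\varphi(g)-\mu g}{1-\mu}=G,\qquad1.
$$

By continuity over $k$ steps, $(g_1,g_2,g_3)\to(g,G,1)$ as $\eta\to0$. ∎

### C.2 Proof of Corollary 6

We have $G\ge1$, since $\sum_jw_jx_j^k=Y$. If $j\in S$ and $g_j<1$, then (3) gives $\varphi(g_j)\le G-1$. So $g_j\ge h(G)$ in all cases.

Put $b=1/h(G)\in[1,N)$ and $a=(\log b)^2$. Then $a\le(b-1)^2/b\le b-1$, and

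$$
e^{a/(N-1)}-1\le\frac a{N-1-a}\le\frac{(b-1)^2}{b(N-b)}=G-1 .
$$

Thus $-\log h(G)\le\sqrt{(N-1)\log G}$. Finally, $G^k\le n$ from the standard start. ∎

## Appendix D. Proof of Theorem 7

Let $J=\{i:y_i>\epsilon\}$ and $d=[y-\epsilon\mathbf 1]^+$. Let $e$ be the unit vector of a row of $J$ with smallest $y_i$. In this appendix, put

$$
\langle a,b\rangle=\sum_{i\in J}y_i^{\beta-2}a_ib_i,\qquad
e'=e-\frac{\langle e,d\rangle}{\langle d,d\rangle}d\ne0,\qquad
\kappa=\frac{\langle e',e'\rangle\langle d,y\rangle}{\langle e,y\rangle^2}.
$$

If $\epsilon=0$, then $d=y$ and $\kappa=N-1$.

**Step 1: a limiting problem.** Take $\lambda=0$ and the columns $e$, $d$ and $n-2$ copies of $c=d+\omega e$, with $\omega\in(0,1]$. Let $x_c$ be the total weight of the copies. Implicit constants below depend only on $(y,\epsilon,\beta,n)$.

The point $x_d=1$, $x_e=x_c=0$ is a solution, with $z^\star=y$ on $J$. The proof of Lemma 1 remains valid, because all denominators are positive. It gives $X_d^t\le n$ and

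$$
0\le\sum_{s<t}E(x^s)\le\langle d,y\rangle\log X_d^t+3B^\beta .
$$

Hence $\log X_d^t=O(1)$. As all growth factors are at most $n$, the vectors $z(x^t)_J$ stay in a fixed compact subset of $(0,\infty)^J$. With $v^t=(z(x^t)-y)_J$, it follows that $\sum_t\|v^t\|_2^2=O(1)$.

**Step 2: linearization.** For a column $a$, Taylor's formula gives

$$
\log r_a=-\langle a,v\rangle/\langle a,y\rangle+O(\|v\|_2^2).
$$

By smoothness in $\omega$, the remainders for $c$ and $d$ differ by $O(\omega\|v\|_2^2)$. Let $\sigma^t=\sum_{s<t}v^s$. Summing over time, we obtain $\langle d,\sigma^t\rangle=O(1)$, then $\log X_e^t=-\langle e,\sigma^t\rangle/\langle e,y\rangle+O(1)$, and then

$$
\log\frac{X_c^t}{X_d^t}=\omega\frac{\langle e,y\rangle}{\langle c,y\rangle}\log X_e^t+O(\omega). \tag{12}
$$

On $J$, we have $v=(x_c+x_d-1)d+(x_e+\omega x_c)e$. Pairing with $e'$ gives

$$
-\log X_e^t=\frac{\langle e',e'\rangle}{\langle e,y\rangle}\sum_{s<t}(x_e^s+\omega x_c^s)+O(1). \tag{13}
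$$

A row of $J$ on which $e$ vanishes gives $x_c^t+x_d^t=1+O(\|v^t\|_2)$. So $\sum_{t<k}(x_c^t+x_d^t)=k+O(\sqrt k)$.

**Step 3: choice of $\omega$.** Let $\ell$ attain the maximum defining $\Lambda_n$, and let $0<\rho<\sqrt{\kappa\Lambda_n}$. For large $k$, take

$$
\omega=\frac{\ell\,\langle d,y\rangle}{\langle e,y\rangle\,\rho\sqrt k}.
$$

Suppose that $-\log X_e^k\le\rho\sqrt k$. By (13), $-\log X_e^t\le\rho\sqrt k+O(1)$ for all $t\le k$. Since $x_c^0/x_d^0\to n-2$, (12) gives

$$
x_c^t/x_d^t\ge(n-2)\exp(-\ell)\,(1-o(1)),
$$

uniformly in $t\le k$. Inserting this in (13) yields

$$
-\log X_e^k\ge\frac{\langle e',e'\rangle}{\langle e,y\rangle}\cdot\frac{\omega k\,(1-o(1))}{1+\exp(\ell)/(n-2)}-O(1)=\Big(\frac{\kappa\Lambda_n}\rho-o(1)\Big)\sqrt k .
$$

This is a contradiction for large $k$. Thus $-\log X_e^k>\rho\sqrt k$.

**Step 4: putting $e$ in the support.** Fix such a $k$ and return to the given $\lambda>0$. Use the columns $L^2e$, $L^2(d-\eta e)$ and $n-2$ copies of $Lc$, with $\eta>0$ small and $L$ large.

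The column $Lc$ is a non-negative combination of the first two, with coefficient sum $(1+\omega+\eta)/L<1$. So no solution uses it. The first two columns are independent, so the solution is unique. Comparison with the point $L^{-2}(\eta,1,0,\dots,0)$ shows that $Ax^\star\to d$ as $L\to\infty$. Since $d$ is not a multiple of $d-\eta e$, we get $x_e^\star>0$ for large $L$.

Now absorb the factors $L^2$ and $L$ into the variables. This replaces $\lambda$ by $\lambda/L^2$ or $\lambda/L$, both in the update and in the standard start. Letting $L\to\infty$ and then $\eta\to0$, the factor $X_e^k$ converges to that of the limiting problem. Hence $\Delta_k>\rho\sqrt k$. ∎

## Appendix E. Proof of Theorem 8

**Step 1: the matrix.** We specify a column by a vector $b\ge0$ with $\|b\|_1\le1$, and set $a=\lambda b/(2-\|b\|_1)$. In the variables $\xi_j=w_jx_j$,

$$
z=\tfrac12\sum_j\xi_jb_j,\qquad r_j=\tfrac12\sum_ib_{ij}/z_i ,
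$$

and the standard start is uniform. The matrix will be block diagonal. The blocks evolve independently, and for $t\ge1$ the $\xi_j$ of a block sum to its number of rows.

Put $\mu=\delta^{2-\eta}$. The first block has one row and the columns $b=1$ and $b=e^{-\delta}$. Every other block has two rows and the columns

$$
b_1=(1,0),\qquad b_2=(\tfrac12-\mu,\tfrac12+\mu),\qquad b_3=e^{-\omega^2}(\tfrac12+\omega,\tfrac12-\omega),
$$

where $\omega=\mu^\rho$ and $\rho\in(1/4,1)$. The intervals $(2\rho,1+\rho)$ cover $(1/2,2)$. Choose finitely many that cover $[1/(2-\eta),\,2-\eta]$, and use one block for each.

Then $z^\star=\frac12\mathbf 1$. The margins are $0$, $\delta$ and the numbers $\omega^2$, all of which are $o(\sqrt\mu)$ as $\delta\to0$. Claim 2 follows from Proposition 3, with $R=m(3+\log n)$.

**Step 2: some multiplier stays large.** We show that plain MU satisfies

$$
\max_jr_j(x^t)\ge1+\mu\qquad\text{for }1\le t\le\mu^{-(2-\eta)}. \tag{14}
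$$

For $t\le1/\delta$, the first block provides the multiplier $(1+e^{-\delta t})/(1+e^{-\delta(t+1)})$. It exceeds $1$ by at least a constant times $\delta$, and $\mu=o(\delta)$.

In another block, put $p=\xi_1/\xi_2$ and $q=e^{-\omega^2}\xi_3/\xi_2$. Then $z$ is proportional to $(\frac12+v,\frac12-v)$, and

$$
v=\frac{p/2+\omega q-\mu}{1+p+q}\ge-\mu,\qquad
p^+=p\,\frac{1-2v}{1+4\mu v},\qquad
q^+=q\,e^{-\omega^2}\frac{1-4\omega v}{1+4\mu v}.
$$

Since $\mu=o(\omega)$, we have $p^+\le e^{3\mu}p$ and $q^+\le e^{-\omega^2/2}q$. With $\nu=(\omega+\mu)/(\frac12+\mu)\le4\omega$, we also have $1-4\omega v=\nu(1-2v)+(1-\nu)(1+4\mu v)$. So AM–GM gives $q_t\ge e^{-\omega^2(t+1)}p_t^\nu$.

If $p_t\ge e^{-1/\omega}$ for all $t\le\omega^{-2}$, then $q_t\ge e^{-6}$ on this range. Thus $v_t\ge c\,\omega$ and $p_{t+1}\le e^{-2c\omega}p_t$ there, for an absolute constant $c\in(0,1)$. In either case, $p_{t_0}\le e^{-c/\omega}$ for some $t_0\le\omega^{-2}$.

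Consequently, for

$$
2\omega^{-2}\log(1/\mu)\le t\le c/(6\omega\mu),
$$

we have $p_t\le e^{-c/(2\omega)}=o(\mu)$ and $q_t\le\mu$. Hence $v_t\le-\mu/2$. The two entries of $z$ sum to at most one, so $r_1\ge1/(1+2v_t)\ge1+\mu$. For small $\delta$, these time intervals cover $[1/\delta,\mu^{-(2-\eta)}]$, by the choice of the exponents. This proves (14).

**Step 3: the test fails.** Fix an iterate satisfying (14). Since $a_j^\top(\mathbf 1/z-\mathbf 1)/\lambda=1+w_j(r_j-1)/\lambda$, the scaling factor obeys $s\le1/(1+\mu)$. Put

$$
W=\mathbf 1+\lambda\theta=s/z+(1-s)\mathbf 1,\qquad \Gamma^2=2\big(P(x)-D(\theta)\big)=-2\sum_i\log(W_iz_i).
$$

Using $\|z\|_1\le m/2$ and $m\ge2$, we get

$$
\Gamma^2\ge2\sum_i(1-W_iz_i)=2(1-s)(m-\|z\|_1)\ge2(1-s)\ge\mu. \tag{15}
$$

Pairing the dual constraints with $x^\star$ gives $\sum_iW_i/2\le m$, and we also have $\sum_i2z_i\le m$. Let $\psi(b)=b-1-\log b$, $\varrho=[\mathbf 1-W/2]^+$ and $\tilde\varrho=[\mathbf 1-\mathbf 1/(2z)]^+$. Power series expansion gives

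$$
\Gamma^2\ge2\sum_i\big(\psi(W_i/2)+\psi(2z_i)\big)\ge\|\varrho\|_2^2+\tfrac23\|\varrho\|_3^3+\|\tilde\varrho\|_2^2. \tag{16}
$$

We claim that $\Gamma-\|\varrho\|_2\ge c_m\sqrt\mu$, where $c_m>0$ depends only on $m$. By (15), this is clear if $\|\varrho\|_2\le\Gamma/2$. Otherwise there are two cases.

- If $\Gamma\le1/(2\sqrt m)$, then $s\ge1/2$. On rows with $W_i<2$, we have $1/(2z_i)-W_i/2=(1-s)(W_i-1)/(2s)\le\Gamma^2/2$. Hence $\|\tilde\varrho\|_2\ge\|\varrho\|_2-\sqrt m\,\Gamma^2/2\ge\Gamma/4$, and (16) gives $\Gamma-\|\varrho\|_2\ge\Gamma/32$.
- If $\Gamma>1/(2\sqrt m)$, then $1/(4\sqrt m)\le\|\varrho\|_2\le\sqrt m$. The cubic term of (16) bounds $\Gamma-\|\varrho\|_2$ below by a positive constant depending only on $m$.

Finally, $\alpha\le\lambda^2/4$ and $\theta-\theta^\star\ge-2\varrho/\lambda$. For small $\delta$, every column has $\|a_j\|_2\ge\lambda/4$ and $a_j^\top\theta^\star\ge1-2\delta_j$. The left side of (4) is therefore at least

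$$
a_j^\top\theta^\star+\frac2\lambda\|a_j\|_2\big(\Gamma-\|\varrho\|_2\big)\ge1-2\delta_j+\tfrac12c_m\sqrt\mu>1 .
$$

By induction, the screened solver coincides with plain MU and discards nothing up to iteration $\mu^{-(2-\eta)}=\delta^{-(2-\eta)^2}$. ∎
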